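# Min-Time Escape Queries for a Dubins Car in a Polygon: Upper and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

*Abstract*—A turn-constrained vehicle must leave a known polygon in minimum time, and the optimal path is requested from many initial states. The existing method treats convex polygons and examines all $n$ edges for every state. First, it is shown that any polygon with $h$ holes, convex or not, can be stored in $O(n\log^2 n)$ space so that an exactly optimal path is found in $O(\sqrt{h+1}\,\log^6 n)$ time. The turn radius is fixed, preprocessing takes polynomial time, and constant-size trigonometric problems are charged unit cost. Next, it is shown that the exponent $1/2$ cannot be lowered at near-linear storage without improving the classical bound for line emptiness queries on integer data. This remains true if only the initial turn direction, or an estimate of the escape time, is requested. In three dimensions, exact escape queries are as hard as line emptiness even for convex polyhedra.

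## I. INTRODUCTION

A vehicle that steers by feedback solves its path planning problem again whenever its state is updated. The map usually stays the same, so it may be processed once in advance. In this work, the vehicle is a Dubins car, the map is a polygon, and the objective is to reach the boundary in minimum time. The question is how cheap each new solution, called a *query*, can be made.

Shortest paths of bounded curvature were characterized by Dubins [1], and the case of a free terminal heading is treated in [2], [3]. Escape from a circle was solved in [4]. The points that can be reached without leaving a convex polygon were studied in [5]. Weintraub, Von Moll, Casbeer, Manyam, Pachter, and Taylor [6] solved escape from a convex polygon by computing the min-time path to each of its $n$ supporting lines. Their algorithm takes $\Theta(n)$ time per state, and they leave non-convex polygons to future work.

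The closest results on queries concern a single prescribed path. With near-linear storage, the first edge hit by a straight ray is found in $O(\sqrt{h+1}\log n)$ time in a polygon with $h$ holes [7]. The first edge hit by a circular arc is found in polylogarithmic time in a simple polygon [8], [9]. Escape, however, requires optimization over a continuum of paths. Fast emptiness tests are known for fat semialgebraic regions [10], but the reachable set of a Dubins car can be arbitrarily thin and is bounded by transcendental curves.

The benchmark for lower bounds is *line emptiness*: store $N$ points so as to decide whether a query line contains one of them. This is the online form of Hopcroft's problem. Linear storage gives $O(\sqrt N)$ query time [11], and no better exponent appears to be known. Erickson [12] proved that storage $S$ and query time $Q$ satisfy $SQ^2=\Omega(N^2)$ for the data structures called partition graphs. Reductions from Hopcroft's problem to other geometric problems are collected in [13].

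This work makes the following contributions, in the model of computation of Section II.D:

1) The linear query time of [6] is reduced to $O(\log^6 n)$, with $O(n\log^2 n)$ storage, for every simple polygon. With $h$ holes, the time is $O(\sqrt{h+1}\log^6 n)$.
2) Line emptiness for $h$ integer points is reduced to escape from a rectangle with $h$ small triangular holes. The reduction needs only the initial turn direction, or the escape time within any prescribed factor.
3) Line emptiness is reduced to exact escape from a convex polyhedron in three dimensions.

The lower bounds are reductions, so they are conditional on the hardness of line emptiness. The upper bound uses three standard tools: hereditary segment trees [14], orderings with few crossings [15], [16], and parametric search [17]. The additional ingredient is a logarithmic-time search for the curves that bound the reachable set.

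The paper is organized as follows. The reachable set is described in Section II, and the data structure is built in Section III. The query algorithm is given in Section IV. The lower bounds are proved in Section V, and Section VI concludes.

## II. MIN-TIME TRAJECTORY TO A POINT

Units are chosen so that the speed and the minimum turn radius equal one. With position $p\in\mathbb C$ and heading $\theta$, the dynamics are

$$\dot p=e^{i\theta},\qquad \dot\theta=u,\qquad -1\le u\le 1. \tag{1}$$

From here on, $(p,\theta)$ denotes the initial state, with $-\pi<\theta\le\pi$ and $p$ interior to a polygon $P$ of diameter $D$. The boundary $\partial P$ consists of $h+1$ disjoint simple *cycles* with $n$ edges in total.

Let $K_t$ be the set of points reachable in time at most $t$ when $P$ is ignored. The time to reach an edge $e$ and the escape time are

$$t_e=\min\{t\mid K_t\cap e\neq\emptyset\},\qquad V=\min_e t_e. \tag{2}$$

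Driving straight shows that $V\le D$, so only $0<t\le D$ is considered.

The following classification is used [2], [3]. Every shortest path to a point, with free terminal heading, is one of two kinds:

- a turn through an angle in $[0,2\pi)$, followed by a straight segment of possibly zero length;
- a turn through an angle in $(0,2\pi)$, followed by an opposite turn through an angle in $[\pi,2\pi)$.

All turns have unit radius. It follows that $K_t$ is compact.

### A. Turn-Straight Strategy

Let $E(\alpha,\tau)$ be the endpoint of the path of length $\tau$ that turns through the signed angle $\alpha$ and then runs straight. For $|\alpha|<\tau$, this map is continuously differentiable, with

$$\partial_\tau E=e^{i(\theta+\alpha)},\qquad \partial_\alpha E=i(\tau-|\alpha|)e^{i(\theta+\alpha)}. \tag{3}$$

It is therefore a local diffeomorphism there.

Put $\psi=\theta+t+\pi/2$. For $\alpha\ge0$, the curve $\alpha\mapsto E(\alpha,t)$ is an involute of a circle. Its tangent angle is $\omega=\theta+\alpha+\pi/2$, and its radius of curvature is $t-\alpha=\psi-\omega$.

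### B. Turn-Turn Strategy

A left turn through $\alpha$ followed by a right turn through $\beta$ ends at

$$F(\alpha,\beta)=p+ie^{i\theta}-2ie^{i(\theta+\alpha)}+ie^{i(\theta+\alpha-\beta)}. \tag{4}$$

The Jacobian of $F$ is $-2\sin\beta$, and the curve $F(\alpha,\pi)$ is a circle of radius $3$. Along $\beta=t-\alpha$,

$$\frac{dF}{d\alpha}=4i\sin(\beta/2)\,e^{i(\theta+\alpha-\beta/2)}. \tag{5}$$

This curve is a cardioid. Its tangent angle is $\omega=\psi-3\beta/2$, and its radius of curvature is $\frac83\sin\frac{\psi-\omega}{3}$.

### C. Boundary of the Reachable Set

On all of these curves, the radius of curvature is a fixed monotone function of the tangent angle, up to a shift. A *profile* is one of the following six monotone functions:

$$\rho(s)=\begin{cases}1\ \text{ or }\ 3, & \text{on }[-\tfrac\pi2,\tfrac\pi2],\\ |s|, & \text{on }[0,D]\text{ or on }[-D,0],\\ \tfrac83\sin\tfrac{|s|}3, & \text{on }[\tfrac{3\pi}2,3\pi]\text{ or on }[-3\pi,-\tfrac{3\pi}2].\end{cases} \tag{6}$$

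A *piece* is the graph of a strictly convex or strictly concave function over a compact interval, together with a profile $\rho$ and a *phase* $\psi$. At the point with tangent angle $\omega\in[-\pi/2,\pi/2]$, the number $\omega-\psi$ must lie in the domain of $\rho$, and the radius of curvature must be $\rho(\omega-\psi)$. The *type* of a piece consists of its profile and whether it is convex or concave.

**Lemma 1**. There are $O(1)$ pieces whose union contains $\partial K_t$ and is contained in $K_t$.

*Proof*: Take the four curves

$$E(\alpha,\alpha),\qquad E(\alpha,t),\qquad F(\alpha,\pi),\qquad F(\alpha,t-\alpha),$$

and their mirror images in the initial line of motion. Restrict them to $0\le\alpha\le2\pi$, to paths of length at most $t$, and to second turns in $[\pi,2\pi]$. These curves lie in $K_t$.

Consider a shortest path to a point of $K_t$ that is on none of them. Its length is less than $t$. It has either a straight part of positive length, or two turns with $\pi<\beta<2\pi$. By (3) and (4), its endpoint is interior to $K_t$.

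A curve that degenerates to a point lies on the first curve or its mirror image and is dropped. Each remaining curve turns through at most $3\pi$. Cutting it at vertical tangents, and shifting phases by multiples of $\pi$, gives $O(1)$ pieces. Circular pieces receive phase zero. ∎

### D. Model of Computation

As is customary for curved objects, real numbers occupy unit storage and constant-size geometric problems have unit cost. Precisely, any fixed function or predicate that is first-order definable from real arithmetic, order, and the sine on a bounded interval may be evaluated in constant time. The pieces, the sets $K_t$, and the times $t_e$ are definable in this way.

This structure is o-minimal [18], which has two consequences [19]. The members of a definable family have a uniformly bounded number of connected components. Also, a point can be chosen definably from each nonempty member. In particular, a shortest path to a given edge is obtained in constant time.

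## III. GEOMETRIC CONSTRUCTION

### A. Comparison of Two Pieces

Write $\omega_f(x)$ for the tangent angle of a piece $f$ at abscissa $x$. The horizontal distance that the piece needs to turn between angles $\omega_1<\omega_2$ is

$$\int_{\omega_1}^{\omega_2}\rho(\omega-\psi)\cos\omega\,d\omega. \tag{7}$$

This is monotone in $\psi$. Define the *rank* $r(f)=\pm\psi$, with one sign for each type. The sign is chosen so that (7) is nonincreasing in the rank for convex pieces and nondecreasing for concave pieces. The next lemma is a form of Blaschke's rolling principle [20].

**Lemma 2**. Let $f$ and $g$ be pieces of the same type over the same interval, with $r(f)\le r(g)$.

1) If $\omega_f(x_0)\ge\omega_g(x_0)$, then $f-g$ is nondecreasing to the left of $x_0$.
2) If $\omega_f(x_0)\le\omega_g(x_0)$, then $f-g$ is nonincreasing to the right of $x_0$.

*Proof*: If the first claim fails, there are $x_1<x_2\le x_0$ with $\omega_f(x_1)<\omega_g(x_1)$ and $\omega_f(x_2)=\omega_g(x_2)=:\bar\omega$.

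Suppose the pieces are convex. Then $g$ needs the distance $x_2-x_1$ to turn from $\omega_g(x_1)$ to $\bar\omega$, and $f$ needs strictly less. Suppose they are concave. Then $f$ needs $x_2-x_1$ to turn from $\omega_f(x_1)$ to $\bar\omega$, and $g$ needs strictly less. Both conclusions contradict $r(f)\le r(g)$.

The second claim follows by the reflection $x\mapsto-x$. ∎

### B. Clearing a Set of Segments

The next construction records, for each segment, the last piece that can touch it as the rank grows. The same idea underlies $\alpha$-shapes for discs [21].

**Lemma 3**. Let $m$ non-crossing segments, possibly including single points, lie in the vertical slab over a compact interval $I$. With $O(m)$ storage, one can decide in $O(\log(m+1))$ time whether they all lie strictly above a given piece over $I$. The same holds for strictly below.

*Proof*: By reflection, it suffices to treat "above." One structure is built for each type.

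Cut $I$ at the abscissae of all endpoints. Keep the lowest point over each cut and the lowest closed subsegment between consecutive cuts. This gives $O(m)$ *sites* $S_1,S_2,\dots$, ordered from left to right. The *clearance* of a site from $f$ is the minimum of $y-f(x)$ over its points. A site of least clearance is called *best*. It suffices to find a best site.

Up to vertical translation, the pieces of the given type over $I$ form a compact family. Indeed, their phases and end angles range over a compact set, on which the graph depends continuously. If $S_j$ is best for some piece, choose such a piece $g_j$ of largest rank $r_j$. Also choose a point $(x_j,y_j)\in S_j$ that attains the clearance from $g_j$. Store $r_j$, $x_j$, and $\omega_{g_j}(x_j)$. If $S_j$ is never best, put $r_j=-\infty$.

Given a query piece $f$, call $S_j$ *live* if $r_j\ge r(f)$. Every best site is live. Suppose that $S_j$ is live and $\omega_f(x_j)\ge\omega_{g_j}(x_j)$. For a point $(x,y)$ of an earlier site, the choice of $g_j$ and Lemma 2 give

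$$\begin{aligned}y-f(x)&=[y-g_j(x)]-(f-g_j)(x)\\&\ge[y_j-g_j(x_j)]-(f-g_j)(x_j)=y_j-f(x_j).\end{aligned} \tag{8}$$

Thus $S_j$ is at least as good as every earlier site, and it is said to *point right*. Any other live site is, in the same way, at least as good as every later site.

Place the sites at the leaves of a perfect binary tree, padded with dummy sites of rank $-\infty$. Each node stores a site of largest $r_j$ beneath it. The search descends from the root and keeps at most two nodes per level, with a best site beneath one of them.

Among their children, discard those whose stored site is not live. Keep the last remaining child whose stored site points right, together with the next remaining child if there is one. If none points right, keep the first remaining child. If a best site lies before or after the kept children, then the stored site of a kept child is also best. The invariant is therefore preserved at constant cost per level. At the leaves, at most two clearances are computed. ∎

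### C. Ordering the Edges

Rotate the axes so that the vertices of $P$ have distinct abscissae. Build a balanced binary tree whose leaves are the closed intervals between consecutive abscissae. A node $\nu$ has an interval $I_\nu$, the union of the leaves beneath it. As in [14], two sets of edges are stored at $\nu$.

An edge is *long* at $\nu$ if its projection contains $I_\nu$ but not the interval of the parent, if any. Long edges are stored in vertical order. An edge is *short* at $\nu$ if it has an endpoint over $I_\nu$. Short edges are clipped to the slab over $I_\nu$.

Each edge is stored at $O(\log n)$ nodes. An edge that meets the slab of $\nu$ is either short at $\nu$, or long at $\nu$ or an ancestor.

A piece *splits* two segments if one is strictly above it and the other is strictly below it.

**Lemma 4**. The clipped short edges at $\nu$ can be arranged in a sequence, each appearing once or twice, so that every piece over $I_\nu$ splits at most $\kappa=O(\sqrt{h+1})$ consecutive pairs.

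*Proof*: The following theorem is used [15], [16, Sec. 5.4]. Suppose that any $m$ sets of a set system divide the ground set into $O(m^2)$ membership classes. Then any $N$ points can be ordered so that membership in each set changes $O(\sqrt N)$ times along the order.

Apply this to the regions lying on or vertically above a piece. Each region is bounded by the piece and two vertical rays. Two such boundaries meet in $O(1)$ components, so the arrangement of $m$ of them has $O(m^2)$ cells. Choose one vertex on each of the $h+1$ cycles, and order these vertices by the theorem.

A connected component of the clipped short edges either touches a wall of the slab or is an entire cycle. Give each component an *anchor*. This is a point on the left wall if possible, otherwise a point on the right wall, and otherwise the chosen vertex. List the left-wall components by the height of their anchors, then the right-wall components by height, and then the remaining cycles in the order above. A piece over $I_\nu$ separates at most $4+O(\sqrt{h+1})$ pairs of consecutive anchors.

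Replace each component by a closed walk from its anchor that uses each of its segments once or twice. Consecutive segments of one walk share a point and cannot be split. Consecutive segments of different walks contain the two anchors, so they are split only if the anchors are separated. ∎

Build a balanced binary tree over each sequence, and call its nodes *blocks*. Store the structure of Lemma 3 for the segments of every block. The total storage is $O(n\log^2n)$.

## IV. POLYGON ESCAPE

Fix a state and a time $t$, and take the pieces of Lemma 1. Cut the $x$-axis at the ends of the pieces and at the ends of the components of their pairwise intersections. The $O(1)$ closed intervals between consecutive cuts are called *strips*. Over the interior of a strip, two pieces either coincide or are disjoint.

Let $f_1\le\dots\le f_k$ be the pieces that span a strip, restricted to it. The strip *visits* the tree from the root. It enters the nodes whose intervals meet it, and it stops at leaves and at nodes whose intervals it contains. This visits $O(\log n)$ nodes.

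At a contained node, a block is *pure* if, for each $j$, its segments lie all strictly above or all strictly below $f_j$. Otherwise it is *mixed*.

**Algorithm 1:** Candidate Edges at Time $t$

```
1   for each strip, with pieces f_1,...,f_k
2     for each node ν visited by the strip
3       for each f_j: locate one point of f_j over I_ν among
          the long edges, and list its two neighboring edges
4       if ν is a leaf
5         list the short edges of ν
6       else if the strip contains I_ν
7         A ← {root block of ν}
8         while A is not empty
9           list one edge from each block in A
10          remove the pure blocks from A            # Lemma 3
11          if more than kκ+1 blocks remain, keep only kκ+1
12          replace each block by its children, if any
13  return the list
```

In line 3, an edge through the located point counts as lying below it.

**Lemma 5**. Algorithm 1 takes $O(\kappa\log^3n)$ time. It lists an edge with $t_e\le t$ if and only if $V\le t$.

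*Proof*: Each of the $O(\log n)$ descents has $O(\log n)$ levels and applies Lemma 3 a total of $O(\kappa)$ times per level. This gives the time bound. The "only if" part follows from (2).

A mixed block that no piece meets contains a split consecutive pair. Since the blocks in $A$ are disjoint, Lemma 4 shows that at most $k\kappa$ of them are of this kind. Now suppose that $V\le t$.

*Case 1: a piece meets an edge $e$.* Choose a strip, spanned by that piece, that contains the abscissa of the intersection. Choose a node $\nu$ that contains this abscissa and at which the visit stops.

If $e$ is long at $\nu$ or an ancestor, the intermediate value theorem shows that the piece meets one of the neighbors listed there in line 3. Otherwise $e$ is short at $\nu$, and it is listed if $\nu$ is a leaf.

In the remaining case, $A$ initially contains a block that is met by a piece. Such a block is mixed and survives line 10. If line 11 discards anything, then $k\kappa+1$ mixed blocks remain, and one of them is met by a piece. The descent therefore reaches a single segment that is met by a piece, and its edge is listed. Since the pieces lie in $K_t$, the claim follows.

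*Case 2: no piece meets $\partial P$.* Some cycle meets $K_t$ but not $\partial K_t$, so it lies in the interior of $K_t$. Let $v$ be one of its vertices. Choose a strip and a stopping node $\nu$ that contain the abscissa of $v$. The edges at $v$ are short at $\nu$, and they are listed if $\nu$ is a leaf.

Otherwise, line 11 discards nothing and every single segment is pure. Hence $v$ belongs to a pure block from which an edge is listed. All segments of this block lie between the same two consecutive pieces, with the convention $f_0=-\infty$ and $f_{k+1}=+\infty$.

Let $G$ be the open region between these pieces over the interior of the strip. It is connected and misses $\partial K_t$. Its closure contains $v$, an interior point of $K_t$. Thus $\overline G\subset K_t$, and the listed edge meets $K_t$. ∎

**Theorem 1**. Fix the turn radius. In the model of Section II.D, a polygon with $n$ edges and $h$ holes can be preprocessed in polynomial time into a structure of size $O(n\log^2n)$. From any interior state, the escape time and an optimal path are then found in $O(\sqrt{h+1}\log^6n)$ time.

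*Proof*: Parametric search [17] is applied. Maintain an interval $(t_-,t_+]$ that contains $V$, initially $(0,D]$. Run Algorithm 1 for all $t\in(t_-,t_+)$ at once.

Its tests can be scheduled in $O(\log^2n)$ rounds of $O(\kappa\log n)$ independent tests. Each test is a definable condition on $t$, the state, and $O(1)$ stored numbers. Its outcome therefore changes at $O(1)$ values of $t$.

In each round, sort these values and locate $V$ among them by $O(\log n)$ applications of Lemma 5. Every test of the round then has a constant outcome on the new interval $(t_-,t_+)$. The total time is $O(\kappa\log^6n)$.

The result is one list that is valid for all $t$ in the final open interval. If $V<t_+$, letting $t\downarrow V$ in Lemma 5 shows that this list contains an optimal edge. If $V=t_+$, a direct run at $t_+$ lists an optimal edge. The best edge of the two lists gives $V$ and an optimal path.

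It remains to bound the preprocessing. By [22], any $m$ members of a fixed closed definable family admit a compatible cylindrical decomposition whose cells are each defined by $O(1)$ members, through one of $O(1)$ formulas. Enumerating all such candidate cells and choosing a point in each takes polynomial time.

To find $g_j$ in Lemma 3, apply this to the conditions that $S_j$ is at least as good as each other site, with the rank as first coordinate. The largest feasible rank is attained on a cell of constant rank, and hence at a chosen point. The same enumeration lists all subsets of the chosen vertices that are cut out by the regions in Lemma 4. The ordering of [15], [16] is computable in polynomial time from this list. The remaining steps are elementary. ∎

*Remark*. Each edge of a regular $n$-gon is the unique optimal exit for some state. Selecting the exit by binary tests therefore requires at least $\log_2n$ tests in the worst case.

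## V. LOWER BOUNDS

The solution of [6] for a line is used in the following form, which holds in any dimension. Suppose the initial velocity makes an angle $\alpha\in[0,\pi]$ with a unit vector $w$. This angle changes at rate at most one. The advance in direction $w$ after time $t$ is therefore at most

$$\int_0^t\cos\big(\max\{\alpha-\tau,0\}\big)\,d\tau. \tag{9}$$

Equality holds exactly when the vehicle turns toward $w$ at full rate and runs straight once it is aligned.

### A. Polygons with Holes

In *integer line emptiness* with bound $U$, the data are distinct points $(a_j,b_j)\in\{1,\dots,U\}^2$. A query is a line $By=Ax+C$ with integers $|A|,|C|\le U$ and $1\le B\le U$. The following reduction adapts the familiar link between point–line incidence and ray shooting.

**Theorem 2**. For any $h$ such points and any integer $M\ge1$, one can construct a rectangle with $h$ triangular holes whose coordinates are rationals of $O(\log(2MU))$ bits. Each query line is mapped in constant time to a state, and either of the following decides whether the line contains a data point:

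1) the initial turn direction of an optimal escape;
2) any number between $V$ and $MV$.

*Proof*: After the shear $(x,y)\mapsto(x,y+(U+1)x)$ and the replacement of $U$ by $U^2+2U$, every query has $A\ge1$. Put

$$\delta=\frac1{200M^2U^5},\quad \eta=\frac{\delta^2}6,\quad H=6MU\delta,\quad T=14MU^2\delta. \tag{10}$$

The rectangle is $[-2,H]\times[-2,2]$. Hole $j$ is a right triangle with axis-parallel legs of length $\eta/2$ and a vertex at $\delta(a_j,b_j)$. The holes are disjoint and have diameter less than $\eta$.

Given a query, let $\theta=\arctan(A/B)\in(0,\pi/2)$. Start the vehicle with heading $\theta$ at the point $(0,\delta C/B)$, displaced by $2\eta$ to its own right. This point is interior to the polygon. Call a hole *incident* if its data point lies on the query line.

A data point off the query line has distance at least $1/\sqrt{A^2+B^2}\ge1/(2U)$ from it. A non-incident hole is thus at least $\delta/(2U)-3\eta$ from the initial line of motion. In time $T$, the vehicle moves at most $T^2/2$ away from that line, and

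$$\frac{T^2}2+3\eta\le99M^2U^4\delta^2<\frac{\delta}{2U}. \tag{11}$$

Hence no non-incident hole is reachable by time $T$. Since $T<1/10$, the only wall reachable by then is $x=H$. Reaching it takes at least $H-2\eta\ge5MU\delta$. Driving straight reaches it by time $T$, because $\cos\theta\ge1/(2U)$.

Suppose that no hole is incident. Then $V\ge5MU\delta$, and every optimal path is a min-time path to the line $x=H$. Since $\theta>0$, the equality case of (9) shows that it begins with a right turn.

Suppose that some hole is incident. One of its vertices lies $2\eta$ to the left of the initial line of motion, at a forward distance $\xi\in[\delta,3U\delta]$. Consider the paths that turn left through $\alpha\in[0,\delta]$ and then run straight. Each attains the forward distance $\xi$ by time $\xi/\cos\delta\le4U\delta$. Its lateral offset at that moment varies continuously with $\alpha$, from zero to at least $1-\cos\delta\ge2\eta$. One of these paths therefore hits the vertex, so $V\le4U\delta$ and $MV<5MU\delta$.

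Every optimal path then ends on an incident hole, which lies strictly to the left of the initial line of motion. Its length is less than $\pi/2$, so by Section II it has only one turn. That turn must be to the left. ∎

*Remark*. These polygons have $n=3h+4$ edges. Suppose that Theorem 1 held with $n^{1+o(1)}$ storage and query time $(h+1)^{1/2-\varepsilon}\log^{O(1)}n$ for some $\varepsilon>0$. Then, in the same model, integer line emptiness could be solved with $N^{1+o(1)}$ storage and query time $N^{1/2-\varepsilon}\log^{O(1)}N$, whatever the bound $U$.

### B. Convex Polyhedra

By (9), the method of [6] extends face by face to a unit-speed vehicle in $\mathbb R^3$ whose path has curvature at most one. In this setting, neither holes nor a small scale are needed for hardness.

**Theorem 3**. For any $N$ points of the real plane, there is a convex polyhedron with at most $N+6$ faces and the following property. Each line is mapped in constant time to a state, and the escape time from that state equals $1+\pi/2$ if and only if the line contains one of the points.

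*Proof*: For a point $(a_j,b_j)$, let $w_j$ be the unit vector along $(a_j,b_j,1)$. The polyhedron is

$$\{z\in[-4,4]^3\mid w_j\cdot z\le2\text{ for all }j\}. \tag{12}$$

For a line $By=Ax+C$, let $d$ be the unit vector along $(A,-B,C)$. Start the vehicle at $-d$ with velocity $d$. Let $\alpha_j$ be the angle between $d$ and $w_j$. Point $j$ lies on the line exactly when $\alpha_j=\pi/2$.

The distance to plane $j$ is $2+\cos\alpha_j$, which exceeds $\sin\alpha_j$. The integral (9) is at most $\sin\alpha_j$ for $t\le\alpha_j$, and it equals $\sin\alpha_j+t-\alpha_j$ afterward. The time to reach plane $j$ is therefore

$$t_j=2+\cos\alpha_j+\alpha_j-\sin\alpha_j. \tag{13}$$

The derivative $1-\sin\alpha-\cos\alpha$ is negative on $(0,\pi/2)$ and positive on $(\pi/2,\pi)$. Thus $t_j\ge1+\pi/2$, with equality exactly when $\alpha_j=\pi/2$. The faces of the cube are at distance at least $3>1+\pi/2$, and the claim follows. ∎

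*Remark*. The difficulty here comes from the turn constraint. Without it, finding the nearest of the $N$ planes in (12) is an extreme-point query on the vectors $w_j$. Such queries take logarithmic time with linear storage.

## VI. CONCLUSION

Repeated min-time escape of a Dubins car from a fixed polygon was considered. The boundary of the reachable set consists of a bounded number of curves with monotone curvature, and this allows most edges to be skipped. With near-linear storage, the query time is polylogarithmic for simple polygons and grows as the square root of the number of holes. The exponent $1/2$ is optimal unless integer line emptiness can be solved faster than is presently known. Line emptiness also obstructs a polylogarithmic bound for convex polyhedra.

Unconditional polynomial lower bounds are not proved here, and neither the logarithmic factors nor the preprocessing time have been optimized. These are left to future work, as are queries in which the turn radius varies.
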